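# A lifting method for lower level convex generalized semi-infinite programs without second order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies finite smooth liftings of generalized semi-infinite programs whose lower level problems are convex, bounded and strictly feasible. The Wolfe duality lifting of Diehl, Houska, Stein and Steuermann satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ) under a lower level second order condition, and may violate it otherwise. We remove this condition by linearizing the lower level problem at two points instead of one. For $C^3$ data the resulting problem has linear size, contains no smoothing or penalty parameter, and satisfies MFCQ at every feasible point. Its feasible set projects exactly onto those original feasible points which satisfy a first order upper level constraint qualification. Under convexity on a surrounding box and the symmetric MFCQ, strict feasibility can be dropped as well, and the closure of the feasible set is lifted. We also show that, without the second order condition, $C^2$ liftings satisfying MFCQ cannot in general exclude spurious Karush-Kuhn-Tucker points for all objectives. A variant with fixed linearization points excludes them in the limit, under a slightly stronger upper level condition.

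**Keywords** Semi-infinite optimization · Lifting approach · Wolfe duality · Constraint qualification · Degenerate lower level problem

## 1 Introduction

We are concerned with finite reformulations of the generalized semi-infinite program

$$\min_x f(x)\quad\text{s.t.}\quad x\in M=\{x\in X\mid g(x,y)\le 0\ \text{ for all } y\in Y(x)\},\tag{GSIP}$$

where

$$Y(x)=\{y\in\mathbb R^m\mid v_\ell(x,y)\le0,\ 1\le\ell\le s\}.$$

Here $X\subset\mathbb R^n$ is open, $f$ is $C^1$, and $g$ and $v=(v_1,\dots,v_s)^\top$ are at least $C^2$. Further inequality constraints are treated in Remark 4.5.

A *lifting* is a finite problem in $x$ and auxiliary variables with the objective $f$. Ideally its feasible set projects onto $M$ and satisfies a standard constraint qualification.

### 1.1 Existing approaches

If the lower level problem

$$Q(x):\quad\max_y\ g(x,y)\quad\text{s.t.}\quad y\in Y(x)$$

is convex, it can be replaced by its Karush-Kuhn-Tucker (KKT) conditions [17]. The resulting complementarity constraints violate the Mangasarian-Fromovitz constraint qualification (MFCQ) everywhere [15]. Lower level duality avoids complementarity [1, 9].

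With $\mathcal L(x,y,\gamma)=g(x,y)-\gamma^\top v(x,y)$, Diehl, Houska, Stein and Steuermann [4] introduced the lifting

$$\min_{x,y,\gamma} f(x)\quad\text{s.t.}\quad \mathcal L(x,y,\gamma)\le0,\quad\nabla_y\mathcal L(x,y,\gamma)=0,\quad v(x,y)\le0,\quad\gamma\ge0.\tag{LWPC}$$

By [4, Theorem 5.4], MFCQ holds at a minimizer $(x,y,\gamma)$ of LWPC under the following three conditions, jointly called LMFCQ.

1. MFCQ holds at $y$ in $Y(x)$.
2. We have $p^\top D_y^2\mathcal L(x,y,\gamma)p<0$ for all nonzero $p$ in the cone $C(x,y,\gamma)$. This cone is defined by $D_yv_\ell(x,y)p\le0$ for all $\ell$ with $v_\ell(x,y)=0$, with equality if in addition $\gamma_\ell>0$.
3. $\mathcal L(x,y,\gamma)$ and $\nabla_x\mathcal L(x,y,\gamma)$ do not both vanish.

Under lower level linear independence and strict complementarity, [4, Theorem 4.4] also yields the linear independence constraint qualification (LICQ). Condition 2 excludes lower level problems with several active indices, and even strictly concave objectives such as $-y^4$.

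The approach has been applied to energy system design [19], and Wolfe duality has been carried over to bilevel programs [11]. For optimistic bilevel programs, duality based reformulations tend to violate MFCQ [3], which can be restored by relaxing lower level optimality [13]. For pessimistic bilevel programs, Stein and Zemkoho [18] recently gave conditions under which a Wolfe reformulation satisfies MFCQ or LICQ. For robust constraints that are linear in the index, Li, Kim and Leyffer [10] dualize polytopic approximations of the index set and obtain convergent inner approximations of $M$.

We are not aware of an exact lifting that is known to satisfy MFCQ for general convex lower level problems under first order assumptions alone.

### 1.2 Contribution and overview

We construct such a lifting for lower level problems that are convex on their feasible sets, strictly feasible, and contained in a box. For $C^3$ data, Theorem 4.1 gives an explicit system of $4m+4s+4$ inequalities in $2n+4m+2s+2$ variables with two properties.

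- It satisfies MFCQ at every feasible point.
- Its projection consists exactly of those $x\in M$ at which condition 3 holds at all active indices, for some lower level multiplier.

Thus condition 2 disappears. Neither lower level solutions nor multipliers need to be unique, and every point covered by LMFCQ remains covered. Compared with [4, Theorem 5.4] we need bounded index sets and one more derivative. The lifting must really be changed, since LWPC itself can violate MFCQ in this setting.

Section 2 collects properties of lower level tangents. Section 3 discusses the limits of LWPC, and shows that LICQ is in general out of reach for liftings that depend smoothly on the data. Section 4 contains the main theorem. Section 5 studies stationary points and gives a second lifting, which needs only $C^2$ data but many linearization points. Section 6 removes condition 1 as well, for the closure of $M$, under convexity on the box and the symmetric MFCQ of [5]. Section 7 contains final remarks.

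## 2 Tangents of the lower level problem

We write $D$ for derivatives in row form, $\nabla$ for their transposes, and $e$ for the all ones vector. Put

$$\sigma=(\sigma_0,\dots,\sigma_s)^\top=(g,-v_1,\dots,-v_s)^\top,\qquad B=[-r,r]^m$$

with some $r>0$. The following assumption is in force in Sects. 2–5.

**Assumption 2.1** For each $x\in X$:

1. $Y(x)$ is convex, and $\sigma_0(x,\cdot),\dots,\sigma_s(x,\cdot)$ are concave on $Y(x)$.
2. The set $Y^<(x)=\{y\mid v(x,y)<0\}$ is nonempty.
3. $Y(x)\subset\operatorname{int}B$.

As in [4, Sect. 4], concavity outside $Y(x)$ is not required. If the mapping $Y$ is merely locally bounded, a partition of unity yields a smooth function $r(x)>0$ with $Y(x)\subset(-r(x),r(x))^m$. The substitution $y=r(x)y'$ then enforces part 3.

We record some standard consequences. The set $Y(x)$ is the closure of the open set $Y^<(x)$. Hence all Hessians $D_y^2\sigma_\ell(x,y)$ are negative semidefinite on $Y(x)$. Moreover, if $x^k\to x\in X$, then each $y\in Y(x)$ is a limit of points $y^k\in Y(x^k)$. In particular, $M$ is closed in $X$.

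For $y\in Y(x)$ and $\hat y\in Y^<(x)$ we have

$$v_\ell(x,y)=0\quad\Longrightarrow\quad D_yv_\ell(x,y)(\hat y-y)<0.\tag{1}$$

So MFCQ holds throughout the compact set $Y(x)$, and $Q(x)$ has a KKT pair $(y,\gamma)$.

Define the vectors of tangents and of linearization errors by

$$T(x,y;z)=\sigma(x,y)+D_y\sigma(x,y)(z-y),\qquad \Delta(x,y,z)=T(x,y;z)-\sigma(x,z).$$

The first two constraints of LWPC say that the affine function $z\mapsto(1,\gamma)^\top T(x,y;z)$ is a nonpositive constant.

The next lemma shows that a tangent which is exact at $z$ also has the correct derivative with respect to $x$ there. The part concerning $z$ is the familiar constancy of gradients on solution sets of convex programs [12].

**Lemma 2.2** *Let $x\in X$, $y,z\in Y(x)$ and $0\le\ell\le s$. Then $\Delta_\ell(x,y,z)\ge0$. If $\Delta_\ell(x,y,z)=0$, the gradient of $\Delta_\ell$ with respect to $(x,y,z)$ vanishes.*

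*Proof* Nonnegativity follows from concavity. In the case of equality, $\sigma_\ell(x,\cdot)$ is affine on $[y,z]$. With $\rho=z-y$ we thus have $\rho^\top D_y^2\sigma_\ell\,\rho=0$ along this segment. By semidefiniteness, $D_y^2\sigma_\ell\,\rho=0$ along the segment. Therefore

$$\nabla_y\Delta_\ell=D_y^2\sigma_\ell(x,y)\rho=0,\qquad\nabla_z\Delta_\ell=\nabla_y\sigma_\ell(x,y)-\nabla_y\sigma_\ell(x,z)=0.$$

The point $(x,y,z)$ minimizes the $C^1$ function $\Delta_\ell$ subject to $v(x,y)\le0$ and $v(x,z)\le0$. By (1) these constraints satisfy MFCQ, so KKT multipliers $\mu,\mu'\ge0$ exist. Stationarity in $y$ and $z$ gives $\nabla_yv(x,y)\mu=\nabla_yv(x,z)\mu'=0$, and (1) forces $\mu=\mu'=0$. Stationarity in $x$ now reads $\nabla_x\Delta_\ell=0$. □

Let $Y_0(x)=\{z\in Y(x)\mid g(x,z)=0\}$ denote the set of active indices. For $x\in M$ it is either empty or the solution set of $Q(x)$, so it is compact and convex.

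**Lemma 2.3** *Let $x\in X$. Take finitely many points $y^j\in Y(x)$ and weights $\lambda^j\in\mathbb R_+^{s+1}$ with $\sum_j\lambda^j=A\,(1,\hat\gamma)$ and $A>0$. Suppose that*

$$F(x;z)=\sum_j(\lambda^j)^\top T(x,y^j;z)$$

*is nonpositive for all $z\in B$. Then $x\in M$, and each $z\in Y_0(x)$ satisfies:*

1. *$F(x;z)=0$, and $\Delta_\ell(x,y^j,z)=0$ whenever $\lambda^j_\ell>0$.*
2. *$(z,\hat\gamma)$ is a KKT pair of $Q(x)$.*
3. *$\nabla_xF(x;z)=A\nabla_x\mathcal L(x,z,\hat\gamma)$.*

*Proof* Identically in $(x,z)$ we have

$$F(x;z)=A\,g(x,z)-A\,\hat\gamma^\top v(x,z)+\sum_j(\lambda^j)^\top\Delta(x,y^j,z).\tag{2}$$

For $z\in Y(x)$ all terms after the first one are nonnegative, whence $x\in M$. For $z\in Y_0(x)$ they must all vanish. This proves part 1 and $\hat\gamma^\top v(x,z)=0$.

Differentiating (2) and using Lemma 2.2 yields part 3 and $\nabla_zF=A\nabla_y\mathcal L(x,z,\hat\gamma)$. Since $z\in\operatorname{int}B$ maximizes $F(x;\cdot)$ over $B$, this gradient is zero. □

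Let $x\in M$ with $Y_0(x)\neq\emptyset$, and apply the lemma to a single KKT pair $(y,\gamma)$. We find that all active indices share the same set $\Gamma(x)$ of multipliers. We also find that $z\mapsto\nabla_x\mathcal L(x,z,\gamma)$ is affine on $Y_0(x)$.

**Definition 2.4** A point $x\in M$ satisfies the *upper level MFCQ* (UMFCQ) if $Y_0(x)=\emptyset$, or if some $\gamma\in\Gamma(x)$ satisfies

$$\nabla_x\mathcal L(x,z,\gamma)\neq0\quad\text{for all } z\in Y_0(x).\tag{3}$$

We denote the set of these points by $M_*$. The *strong UMFCQ* holds if $Y_0(x)=\emptyset$, or if (3) holds for every $\gamma\in\Gamma(x)$.

We call $x\in M$ *stationary* if $\nabla f(x)=0$, or if $\nabla f(x)+\chi\nabla_x\mathcal L(x,z,\gamma)=0$ for some $\chi\ge0$, $z\in Y_0(x)$ and $\gamma\in\Gamma(x)$.

Both constraint qualifications follow from the usual extended MFCQ for GSIP, cf. [6]. The latter asks for a direction $d$ with $D_x\mathcal L(x,z,\gamma)d<0$ for all $z\in Y_0(x)$ and $\gamma\in\Gamma(x)$.

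The last lemma adapts a computation from the proof of [4, Theorem 4.4].

**Lemma 2.5** *Let $y\in Y(x)$, $z\in\mathbb R^m$, $\lambda\in\mathbb R^{s+1}_+$, $c\ge0$ and $H=\sum_\ell\lambda_\ell D_y^2\sigma_\ell(x,y)$. Suppose that $\mu\ge0$ satisfies $\mu^\top v(x,y)=0$ and that*

$$cH(z-y)+\nabla_yv(x,y)\mu=0,\qquad c\,T_\ell(x,y;z)\ge0,\quad1\le\ell\le s.$$

*Then $\mu=0$ and $cH(z-y)=0$.*

*Proof* Put $\rho=z-y$. If $c>0$, then

$$c\,\rho^\top H\rho=-\mu^\top D_yv(x,y)\rho=\sum_{\ell=1}^s\mu_\ell T_\ell(x,y;z)\ge0.$$

As $H$ is negative semidefinite, $H\rho=0$ follows. Thus $\nabla_yv(x,y)\mu=0$ for any $c\ge0$, and (1) gives $\mu=0$. □

## 3 Limits of the Wolfe lifting approach

We first check that Definition 2.4 covers the setting of [4, Theorem 5.4].

**Proposition 3.1** *If LMFCQ holds at a feasible point $(x,y,\gamma)$ of LWPC, then $x\in M_*$.*

*Proof* Lemma 2.3 applies to $(1,\gamma)^\top T(x,y;\cdot)$ and gives $x\in M$. Let $z\in Y_0(x)$. The same lemma yields $\mathcal L(x,y,\gamma)=0$, $\gamma\in\Gamma(x)$ and $\Delta_0(x,y,z)=0$. It also yields $\Delta_\ell(x,y,z)=v_\ell(x,z)=0$ whenever $\gamma_\ell>0$. By Lemma 2.2 we obtain $D_y^2\mathcal L(x,y,\gamma)(z-y)=0$.

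If $v_\ell(x,y)=0$, then $D_yv_\ell(x,y)(z-y)=v_\ell(x,z)-\Delta_\ell(x,y,z)$. Hence $z-y\in C(x,y,\gamma)$. Condition 2 forces $z=y$, and condition 3 gives (3). □

Condition 2 cannot simply be deleted from that theorem.

**Example 3.2** Let $n=m=1$, $X=\mathbb R$ and

$$f(x)=-x,\qquad g(x,y)=x(1+2y)-y^4,\qquad v(y)=(y-1,\,-y-1)^\top.$$

Since $g(x,0)=x$, the unique minimizer of GSIP is $x=0$. We have $Y_0(0)=\{0\}$, $\Gamma(0)=\{0\}$ and $\nabla_x\mathcal L=1$ there, so even the strong UMFCQ holds.

For $x=0$ the constraints of LWPC imply $3y^4+\gamma_1+\gamma_2\le0$. Thus the origin is the only minimizer of LWPC. At this point the gradients of $\mathcal L$ and of $\nabla_y\mathcal L$ with respect to $(x,y,\gamma_1,\gamma_2)$ are $(1,0,1,1)$ and $(2,0,-1,1)$. The relation

$$2(1,0,1,1)-(2,0,-1,1)+3(0,0,-1,0)+(0,0,0,-1)=0$$

shows that MFCQ is violated.

Before repairing this defect, we explain why we aim at MFCQ and not at LICQ. For $|\varepsilon|\le1$ we have

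$$x+4\varepsilon y-y^4\le0\ \text{ for all } y\in[-1,1]\quad\Longleftrightarrow\quad x\le-3|\varepsilon|^{4/3}.\tag{4}$$

At $x=\varepsilon=0$, the second order condition is the only one of the regularity conditions in [4, Definition 4.3] that fails.

**Proposition 3.3** *Consider finitely many equations and inequalities in $(x,u)$ whose defining functions are $C^2$ in $(x,u,\varepsilon)$. Suppose that, for small $|\varepsilon|$, all solutions satisfy (4). Then for $\varepsilon=0$ LICQ fails at every solution with $x=0$.*

*Proof* Otherwise the implicit function theorem, applied to the active constraints, yields a $C^2$ curve of solutions $(x(\varepsilon),u(\varepsilon))$ with $x(0)=0$. By (4), $x(\cdot)$ has a local maximum at $0$, so $x(\varepsilon)=O(\varepsilon^2)$. This contradicts $x(\varepsilon)\le-3|\varepsilon|^{4/3}$. □

## 4 Lifting without second order conditions in the lower level problem

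In Example 3.2 the tangent at $y=0$ is $x(1+2z)$. It does not reveal that $z=-1/2$, where its derivative with respect to $x$ vanishes, is an inactive index. We therefore admit a second tangent, at a variable point $a$, and require it to cut off all such points.

With $\lambda\in\mathbb R^{s+1}$, $t\in\mathbb R$, $d\in\mathbb R^n$ and $w=(x,y,\gamma,a,\lambda,t,d)$, define

$$\begin{aligned}\Psi(w;z)&=\lambda^\top T(x,a;z),\\ \Phi(w;z)&=(1,\gamma)^\top T(x,y;z)+t\,\Psi(w;z),\\ \Theta(w;z)&=1+\Psi(w;z)+D_x\Phi(w;z)\,d.\end{aligned}$$

All three functions are affine in $z$. For an affine function $F$ and $q\in\mathbb R^m$ put

$$\mathcal B(F,q)=\big(F(0)+r\,e^\top q,\ \ \nabla_zF-q,\ \ -\nabla_zF-q\big).$$

Then $F\le0$ on $B$ if and only if $\mathcal B(F,q)\le0$ for some $q$. The *lifted tangent problem* is

$$\min_{w,q^1,q^2}f(x)\quad\text{s.t.}\quad\begin{cases}x\in X,\\ \mathcal B(\Phi(w;\cdot),q^1)\le0,\quad\mathcal B(\Theta(w;\cdot),q^2)\le0,\\ v(x,y)\le0,\quad v(x,a)\le0,\\ \gamma\ge0,\quad\lambda\ge0,\quad t\ge0.\end{cases}\tag{LTP}$$

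The constant in $\Theta$ implements the familiar device of replacing a homogeneous strict inequality by a weak one. The constraint on $\Theta$ is designed to enforce regularity. The essential point is that a single additional tangent suffices to satisfy it at every $x\in M_*$.

**Theorem 4.1** *Let Assumption 2.1 hold, and let $g$ and $v$ be $C^3$.*

(a) *The projection of the feasible set of LTP to the $x$-space is $M_*$.*

(b) *MFCQ holds at every feasible point of LTP.*

*Proof* (a) Let $(w,q^1,q^2)$ be feasible. Apply Lemma 2.3 with the points $y,a$ and the weights $(1,\gamma),t\lambda$. It gives $x\in M$ and a vector $\hat\gamma$.

Each $z\in Y_0(x)$ satisfies $\sigma(x,z)\ge0$, so $\Psi(w;z)\ge\lambda^\top\sigma(x,z)\ge0$. From $\Theta(w;z)\le0$ we obtain $D_x\Phi(w;z)d\le-1$. By parts 2 and 3 of the lemma, $\hat\gamma$ lies in $\Gamma(x)$ and satisfies (3). Thus $x\in M_*$.

Conversely, let $x\in M_*$. Choose a KKT pair $(y,\gamma)$ of $Q(x)$, with $\gamma$ satisfying (3), and put $t=0$. Then $\Phi(w;\cdot)$ is the constant $g(x,y)\le0$, and $\nabla_x\Phi(w;z)$ does not depend on $(a,\lambda,d)$.

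By Lemma 2.3, the affine map $\nabla_x\Phi(w;\cdot)$ sends $Y_0(x)$ onto a compact convex set which does not contain the origin. By separation there is a vector $d$ with

$$D_x\Phi(w;z)d<-1\quad\text{for all } z\in Y_0(x).$$

If $Y_0(x)$ is empty, take $d=0$.

The function $g(x,\cdot)$ is nonpositive on $Y(x)$, and it is negative on the compact set $\{z\in Y(x)\mid D_x\Phi(w;z)d\ge-1\}$. For sufficiently large $\alpha>0$ we therefore have

$$\psi(z):=1+\alpha g(x,z)+D_x\Phi(w;z)d<0\quad\text{for all } z\in Y(x).$$

Let $a$ maximize $\psi$ over $Y(x)$, let $\nu$ be an associated KKT multiplier, and put $\lambda=(\alpha,\nu)$. The affine function $\Theta(w;\cdot)$ has the slope $\nabla\psi(a)-\nabla_yv(x,a)\nu=0$. Its value at $a$ is $\psi(a)-\nu^\top v(x,a)=\psi(a)<0$. Hence $(w,0,0)$ is feasible for LTP.

(b) The constraint functions are $C^1$. Consider Fritz John multipliers at a feasible point, with $\chi_0\ge0$ belonging to $f$. By Gordan's theorem it suffices to show that all multipliers vanish if $\chi_0=0$. For later use we keep $\chi_0$ general.

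Let $(\chi,\pi^+,\pi^-)\ge0$ belong to a block $\mathcal B(F,q)\le0$. Stationarity in $q$ gives $\pi^++\pi^-=\chi re$. Thus $\pi^\pm=0$ if $\chi=0$, and in any case $\pi^+-\pi^-=\chi z$ for some $z\in B$. The block therefore contributes exactly $\chi F(z)$ to the Lagrangian, and complementarity gives $\chi F(z)=0$.

Consequently there are $z,z'\in B$ such that $w$ is a critical point of

$$\begin{aligned}\mathcal K(w)={}&\chi_0f(x)+\chi\Phi(w;z)+\chi'\Theta(w;z')+\mu^\top v(x,y)+(\mu')^\top v(x,a)\\&-(\kappa^\gamma)^\top\gamma-(\kappa^\lambda)^\top\lambda-\kappa^tt.\end{aligned}$$

All multipliers are nonnegative and complementary, and $\chi\Phi(w;z)=\chi'\Theta(w;z')=0$.

*Step 1.* Replace $(\lambda,t,d)$ by $(\theta\lambda,t/\theta,\theta d)$ with $\theta>0$. This leaves $\Phi$ and $D_x\Phi$ unchanged and multiplies $\Theta-1$ by $\theta$. The terms $(\kappa^\lambda)^\top\lambda$ and $\kappa^tt$ remain zero. Differentiating $\mathcal K$ at $\theta=1$ gives

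$$0=\chi'(\Theta(w;z')-1)=-\chi'.$$

*Step 2.* With $\chi'=0$, stationarity in $\gamma$, $\lambda$ and $t$ reads

$$\chi T_\ell(x,y;z)=\kappa^\gamma_\ell\ \ (1\le\ell\le s),\qquad\chi t\,T(x,a;z)=\kappa^\lambda,\qquad\chi\Psi(w;z)=\kappa^t.\tag{5}$$

Stationarity in $y$ is the equation in Lemma 2.5 with the weights $(1,\gamma)$ and $c=\chi$. Stationarity in $a$ is the same equation at the point $a$, with the weights $\lambda$ and $c=\chi t$. In view of (5), the lemma yields

$$\mu=\mu'=0,\qquad\chi D_y^2\mathcal L(x,y,\gamma)(z-y)=0.\tag{6}$$

*Step 3.* Stationarity in $x$ reduces to

$$\chi_0\nabla f(x)+\chi\nabla_x\Phi(w;z)=0.\tag{7}$$

Since $z\in B$, feasibility gives $\Theta(w;z)\le0$. With (5) and (7) we obtain

$$0\ge\chi\Theta(w;z)=\chi+\kappa^t-\chi_0Df(x)d.$$

Hence $\chi\le\chi_0Df(x)d$. For $\chi_0=0$ this means $\chi=0$, and by (5) the remaining multipliers vanish too. □

The following consequence is immediate.

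**Corollary 4.2** *Under the assumptions of Theorem 4.1, let some minimizer of GSIP satisfy UMFCQ. Then the $x$-components of the minimizers of LTP are exactly the minimizers of GSIP that satisfy UMFCQ. Every local minimizer of LTP is a KKT point.*

Some upper level condition is indispensable. If $g$ does not depend on $y$, then $M$ may be any closed set, for instance a Cantor set. On the other hand, a consistent system of inequalities satisfying MFCQ has interior points, and so does its projection.

**Example 4.3** In Example 3.2 take $r=2$ and

$$x=y=t=0,\qquad\gamma=0,\qquad a=-\tfrac12,\qquad\lambda=(16,0,0),\qquad d=-4.$$

Then $\Psi=3+8z$ and $D_x\Phi\,d=-4-8z$, so $\Phi\equiv\Theta\equiv0$. With $q^1=q^2=0$ this is a minimizer of LTP, and MFCQ holds there.

The auxiliary variables of LTP are unbounded. For compact problems they can be bounded without losing MFCQ. The second half of the following proof is a standard genericity argument, cf. [2].

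**Corollary 4.4** *Let Assumption 2.1 hold, let $g$ and $v$ be $C^\infty$, and let $M$ be compact with the strong UMFCQ at all of its points. Then for almost all sufficiently large $R$, adding the constraint $\|(w,q^1,q^2)\|^2\le R$ to LTP produces a compact feasible set which projects onto $M$ and satisfies MFCQ everywhere.*

*Proof* To see that the projection is $M$ for large $R$, it suffices to show that every sequence $x^k\to\bar x$ in $M$ has a subsequence with bounded lifts.

Take KKT pairs $(y^k,\gamma^k)$ of $Q(x^k)$ and $\hat y\in Y^<(\bar x)$. For large $k$, (2) gives

$$0\ge g(x^k,\hat y)-(\gamma^k)^\top v(x^k,\hat y).$$

So $\gamma^k$ is bounded, and a subsequence of the pairs converges to a KKT pair of $Q(\bar x)$. By the strong UMFCQ, the construction in Theorem 4.1(a) applies to this pair. It yields $(a,\lambda,d)$ for which $\Theta$ is a negative constant.

Choose $a^k\in Y(x^k)$ with $a^k\to a$, and put $w^k=(x^k,y^k,\gamma^k,a^k,\lambda,0,d)$. Take $q^1=0$ and, componentwise, $q^2=|\nabla_z\Theta(w^k;\cdot)|$, which tends to zero. These points are bounded, and they are feasible for large $k$.

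The truncated feasible set is closed because $M$ is compact. Write the constraints of LTP as $G_i(u)\le0$, and suppose that MFCQ fails at a point of the truncated set. By Theorem 4.1(b), the new constraint then has a positive multiplier. Hence $R$ is a critical value of one of the finitely many smooth functions

$$(u,\kappa)\mapsto\|u\|^2+\sum_{i\in I}\kappa_iG_i(u),$$

where $I$ is the active set. By Sard's theorem these values form a null set. □

**Remark 4.5** Theorem 4.1 extends to finitely many semi-infinite constraints, each satisfying Assumption 2.1. Ordinary inequalities are included as constraints that do not depend on the index. Use one copy of the auxiliary variables for each constraint, but a common vector $d$.

Step 1, applied to all copies simultaneously, gives $\sum_i\chi_i'=0$. Step 2 applies to each copy, and summation in Step 3 gives $\sum_i\chi_i\le\chi_0Df(x)d$. So MFCQ holds everywhere.

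By the proof of (a), the projection consists of those feasible $x$ for which there are lower level multipliers $\gamma^i$ and one vector $d$ with $D_x\mathcal L_i(x,z,\gamma^i)d<0$ for all $i$ and all active indices $z$ of the $i$th constraint.

## 5 Lifting and stationary points

We now ask whether KKT points of a lifting correspond to stationary points of GSIP. Under condition 2 they do for LTP, and the same holds for quadratic lower level problems with a possibly singular Hessian.

**Proposition 5.1** *Under the assumptions of Theorem 4.1, let $(w,q^1,q^2)$ be a KKT point of LTP. Suppose that condition 2 of LMFCQ holds at $(x,y,\gamma)$, or that $g(x,\cdot)$ is quadratic and $v(x,\cdot)$ is affine. Then $x$ is stationary for GSIP.*

*Proof* We use (5)–(7) with $\chi_0=1$. If $\chi=0$, then $\nabla f(x)=0$.

Let $\chi>0$. By (5) and complementarity we have $t\Psi(w;z)=0$, as well as $T_\ell(x,y;z)\ge0$ and $\gamma_\ell T_\ell(x,y;z)=0$ for $\ell\ge1$. Thus $z-y\in C(x,y,\gamma)$, and $\Phi(w;z)=0$ gives $T_0(x,y;z)=0$.

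In the first case (6) implies $z=y$. In the second case it implies $D_y^2g\,(z-y)=0$. In both cases $\sigma(x,z)=T(x,y;z)$, so $z\in Y_0(x)$. Lemma 2.3 and (7) yield the assertion. □

In general, spurious KKT points occur. This cannot be avoided by any $C^2$ lifting which satisfies MFCQ and whose constraints do not depend on $f$. The argument is in the spirit of the tangent cone criteria of Levin, Kileel and Boumal [8].

**Proposition 5.2** *Let*

$$M=\{x\in\mathbb R^2\mid x_1+4x_2y-y^4\le0\ \text{ for all } y\in[-1,1]\}.$$

*Let $P$ be defined by finitely many $C^2$ equations and inequalities in $(x,u)$ and project into $M$. Suppose that MFCQ holds at $(0,\bar u)\in P$. Then there is $\delta>0$ such that $(0,\bar u)$ is a KKT point of $f(x)=-x_1+\delta x_2$ on $P$, although $x=0$ is not stationary for GSIP.*

*Proof* Let $\xi$ lie in the linearization cone of $P$ at $(0,\bar u)$, and let $d$ be its $x$-component. For $\theta\downarrow0$, the point $(0,\bar u)+\theta\xi$ violates the constraints by $O(\theta^2)$. Under MFCQ, the distance to $P$ is locally bounded by a multiple of the constraint violation [14]. Hence (4) gives

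$$\theta d_1+3\,|\theta d_2+O(\theta^2)|^{4/3}\le O(\theta^2).$$

It follows that $d_1\le0$, and that $d_1=0$ implies $d_2=0$.

The vectors $d$ form a polyhedral, hence closed, cone. So there is $\delta>0$ with $-d_1\ge\delta|d_2|$ on this cone. Then $Df(0)d\ge0$ on the cone, and Farkas' lemma shows that $(0,\bar u)$ is a KKT point.

However, $Y_0(0)=\{0\}$, and $\nabla f=(-1,\delta)^\top$ is not a multiple of $\nabla_xg(0,0)=(1,0)^\top$. □

What can be achieved is stationarity in the limit. To this end we replace the second moving tangent by tangents at a finite set $N\subset B$ of fixed nodes. Dualized cutting planes go back to [7] and are used in [10]. Here the moving point $y$ is retained, which makes the lifting exact for every $N$.

The $C^1$ function

$$\omega(x,b)=\prod_{\ell=1}^s\max\{0,-v_\ell(x,b)\}^2$$

switches off nodes outside $Y^<(x)$. With weights $\lambda^b\in\mathbb R^{s+1}$ put

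$$\Phi_N(z)=(1,\gamma)^\top T(x,y;z)+\sum_{b\in N}\omega(x,b)\,(\lambda^b)^\top T(x,b;z),$$

and consider

$$\min f(x)\quad\text{s.t.}\quad x\in X,\quad\mathcal B(\Phi_N,q)\le0,\quad v(x,y)\le0,\quad\gamma\ge0,\quad\lambda^b\ge0\ \ (b\in N).\tag{LNP$_N$}$$

Let $h(N)=\max_{z\in B}\operatorname{dist}(z,N)$.

**Theorem 5.3** *Let Assumption 2.1 hold, and let $g$ and $v$ be $C^2$.*

(a) *For every $N$, the feasible set of LNP$_N$ projects onto $M$.*

(b) *Let $h(N_k)\to0$. For each $k$ take a Fritz John point of LNP$_{N_k}$ together with a nonzero multiplier vector. Suppose that the $x$-components $x^k$ converge to a point $\bar x\in M$ satisfying the strong UMFCQ. Then $\bar x$ is stationary for GSIP, and the multiplier $\chi_0^k$ of $f$ is positive for large $k$.*

(c) *Let the strong UMFCQ hold on a compact set $K\subset M$. If $h(N)$ is sufficiently small, then MFCQ holds at every feasible point of LNP$_N$ with $x\in K$.*

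*Proof* (a) Feasible points project into $M$ by Lemma 2.3. Each $x\in M$ is lifted by a KKT pair of $Q(x)$ with $q=0$ and all $\lambda^b=0$.

(b) It suffices to show that every subsequence has a further subsequence along which the assertions hold. So we pass to subsequences freely.

As in Theorem 4.1, the block $\mathcal B$ contributes $\chi^k\Phi_{N_k}(z^k)$ to the Lagrangian, with some $z^k\in B$. By Lemma 2.5, the multiplier of $v(x,y)\le0$ vanishes. If $\chi^k=0$ for all $k$, then all constraint multipliers vanish. In that case $\chi_0^k>0$ and $\nabla f(x^k)=0$, and we are done. We may thus assume $\chi^k>0$ and $z^k\to\bar z$.

Stationarity and complementarity in $\lambda^b$ give

$$\omega(x^k,b)\,T(x^k,b;z^k)\ge0,\qquad\omega(x^k,b)\,(\lambda^b)^\top T(x^k,b;z^k)=0\qquad(b\in N_k).\tag{8}$$

*Step 1: $\bar z\in Y_0(\bar x)$.* Each $b\in Y^<(\bar x)$ is a limit of nodes $b^k\in N_k$, and $\omega(x^k,b^k)>0$ for large $k$. By (8) and continuity,

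$$T(\bar x,b;\bar z)\ge0\quad\text{for all } b\in Y(\bar x).\tag{9}$$

Fix $\hat y\in Y^<(\bar x)$. If $\bar z\notin Y(\bar x)$, let $b$ be the last point of $Y(\bar x)$ on the segment from $\hat y$ to $\bar z$. Some $v_\ell(\bar x,b)$ vanishes, and $\bar z-b$ is a negative multiple of $\hat y-b$. Then (1) gives $T_\ell(\bar x,b;\bar z)<0$, contradicting (9).

Hence $\bar z\in Y(\bar x)$. Taking $b=\bar z$ in (9) gives $g(\bar x,\bar z)\ge0$, so $\bar z\in Y_0(\bar x)$.

*Step 2: normalization.* Since $\omega\ge0$, its gradient vanishes wherever $\omega$ does. Together with (8), this shows that the derivatives of $\omega$ do not contribute to stationarity in $x$.

Freeze the weights $\omega(x^k,b)\lambda^b$, and let $A_k\ge1$ be the total weight of the tangents of $g$. Let $F_k$ be the frozen function $\Phi_{N_k}$ divided by $A_k$. Then

$$\chi_0^k\nabla f(x^k)+\chi^kA_k\nabla_xF_k(x^k;z^k)=0.\tag{10}$$

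By (2) we can write

$$F_k(x;z)=\mathcal L(x,z,\hat\gamma^k)+E_k(x,z).$$

Here $E_k$ is a nonnegative combination of errors $\Delta_\ell(x,b,z)$ at points $b\in Y(x^k)$, with total weight $1+e^\top\hat\gamma^k$. The inequality $F_k(x^k;\hat y)\le0$ shows that $\hat\gamma^k$ is bounded, say $\hat\gamma^k\to\bar\gamma$.

*Step 3: passage to the limit.* Choose $\tilde z^k\in Y(x^k)$ with $\tilde z^k\to\bar z$. In

$$0\ge g(x^k,\tilde z^k)-(\hat\gamma^k)^\top v(x^k,\tilde z^k)+E_k(x^k,\tilde z^k),$$

the first term tends to zero and the other two are nonnegative. Hence $\bar\gamma^\top v(\bar x,\bar z)=0$ and $E_k(x^k,\tilde z^k)\to0$.

The set of all $(x,y,z)$ with $x\in\{\bar x,x^1,x^2,\dots\}$ and $y,z\in Y(x)$ is compact. By Lemma 2.2, for each $\eta>0$ there is therefore a constant $c_\eta$ such that

$$\|\nabla\Delta_\ell\|\le\eta+c_\eta\Delta_\ell,\qquad0\le\ell\le s,$$

on this set. Summing with the bounded weights gives $\nabla E_k(x^k,\tilde z^k)\to0$.

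Thus $F_k(x^k;\cdot)$ converges to the affine function $z\mapsto D_y\mathcal L(\bar x,\bar z,\bar\gamma)(z-\bar z)$. This function is nonpositive on $B$, and $\bar z\in\operatorname{int}B$, so its slope vanishes. Therefore $\bar\gamma\in\Gamma(\bar x)$.

The affine maps $\nabla_xF_k(x^k;\cdot)$ have bounded slopes, and $z^k-\tilde z^k\to0$. We conclude that

$$\nabla_xF_k(x^k;z^k)\to\nabla_x\mathcal L(\bar x,\bar z,\bar\gamma),$$

and this limit is nonzero by the strong UMFCQ. Now (10) shows that $\chi_0^k>0$ for large $k$ and that $\chi^kA_k/\chi_0^k$ converges. The limit in (10), after division by $\chi_0^k$, is the stationarity condition at $\bar x$.

(c) Otherwise there are sets $N_k$ with $h(N_k)\to0$ and Fritz John points with $\chi_0^k=0$ and $x^k\in K$. A convergent subsequence of $(x^k)$ contradicts (b). □

## 6 Lifting for degenerate index sets

If $Y(x)$ may be empty or lack a Slater point, then $M$ need not be closed. In [4, Sect. 6] its closure $\overline M$ is lifted by means of a Fritz John type Lagrangian, but no constraint qualification is established for that lifting. We now obtain one. Closures are taken in $X$.

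Following [5, 16], put

$$\widetilde M=\{x\in X\mid\min_{0\le\ell\le s}\sigma_\ell(x,y)\le0\ \text{ for all } y\in\mathbb R^m\}.$$

In this section Assumption 2.1 is replaced by the following one.

**Assumption 6.1**

1. For each $x\in X$, all $\sigma_\ell(x,\cdot)$ are concave on $B$, and the possibly empty set $Y(x)$ lies in $\operatorname{int}B$.
2. If $x\in\widetilde M$ and $\min_\ell\sigma_\ell(x,y)=0$, then the gradients with respect to $(x,y)$ of those $\sigma_\ell$ which vanish at $(x,y)$ are positively linearly independent.

Part 2 follows from the symmetric MFCQ of [5], which is assumed in [4, Assumption 6.4].

We use a bounded version of the auxiliary lower level problem from [4, 16]. With $\beta(x)=1+\|\sigma(x,0)\|^2$, consider the constraint

$$\zeta\le0\quad\text{for all }(y,\zeta)\in\widetilde Y(x),\tag{11}$$

where

$$\widetilde Y(x)=\{(y,\zeta)\in B\times[-1,1]\mid\beta(x)\zeta\le\sigma_\ell(x,y),\ 0\le\ell\le s\}.$$

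The bounds on $(y,\zeta)$ are written as affine inequalities.

**Theorem 6.2** *Let Assumption 6.1 hold, and let $g$ and $v$ be $C^3$. Then the problem LTP associated with (11) satisfies MFCQ at every feasible point, and its feasible set projects onto $\overline M$. In particular, the $x$-components of its minimizers are exactly the minimizers of $f$ on $\overline M$.*

*Proof* Since $|\sigma_\ell(x,0)|\le\beta(x)/2$, the point $(0,-3/4)$ is a Slater point of $\widetilde Y(x)$. So (11) satisfies Assumption 2.1 with the box $[-r-1,r+1]^{m+1}$. Every $y$ with $\sigma(x,y)>0$ lies in $B$, and hence (11) describes $\widetilde M$.

Let $x\in\widetilde M$. An active index of (11) has the form $(y,0)$ with $\min_\ell\sigma_\ell(x,y)=0$. Then $y\in Y(x)\subset\operatorname{int}B$, so the bounds are inactive. Each lower level multiplier $\lambda\ge0$ therefore satisfies

$$\beta(x)\,e^\top\lambda=1,\qquad\nabla_y\sigma(x,y)\lambda=0,\qquad\lambda^\top\sigma(x,y)=0.$$

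As $\zeta=0$, the $x$-gradient of the lower level Lagrangian equals $\nabla_x\sigma(x,y)\lambda$. It is nonzero by part 2 of Assumption 6.1. Thus the strong UMFCQ holds on $\widetilde M$, and Theorem 4.1 gives MFCQ and the projection $\widetilde M$.

It remains to show $\widetilde M=\overline M$. Under the symmetric MFCQ this is due to [5], and the lifting gives a short proof. The set $\widetilde M$ is closed in $X$ and contains $M$. Let $x\in\widetilde M$. By MFCQ, a lift of $x$ is a limit of points which satisfy all inequalities of LTP strictly.

Let $x'$ be the $x$-component of such a point. Then $\Phi$ is negative on the box, and (2) gives $\zeta<0$ on $\widetilde Y(x')$. An index $y\in Y(x')$ with $g(x',y)>0$ would give $(y,0)\in\widetilde Y(x')$, which is impossible. Hence $x'\in M$, and so $x\in\overline M$. □

## 7 Conclusions

For convex, bounded and strictly feasible lower level problems with $C^3$ data, a lower level second order condition is not needed to obtain a nondegenerate lifting. One additional tangent gives a problem of linear size which satisfies MFCQ everywhere and is exact wherever the first order condition UMFCQ holds. Under Assumption 6.1 the same construction lifts the closure of the feasible set without a lower level Slater condition.

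Propositions 3.3 and 5.2 show that two other benefits of the second order condition cannot be retained in general by $C^2$ liftings: LICQ for liftings that depend smoothly on the data, and the absence of spurious KKT points for all objectives. Under the strong UMFCQ, fixed nodes restore the second property in the limit. Their number grows like $h(N)^{-m}$, however, and we have not quantified the required mesh size. We have not tested the liftings numerically. Their practical performance and an adaptive choice of nodes are left for future work.
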